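\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}
\newcommand{\bt}{\bm\theta}\newcommand{\bphi}{\bm\phi}\newcommand{\bmu}{\bm\mu}
\newcommand{\bS}{\bm\Sigma}\newcommand{\bL}{\bm\Lambda}\newcommand{\bzeta}{\bm\zeta}
\newcommand{\Ub}{\mathbf U}\newcommand{\Ib}{\mathbf I}\newcommand{\Xb}{\mathbf X}
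\newcommand{\Yb}{\mathbf Y}\newcommand{\Wb}{\mathbf W}\newcommand{\Gb}{\mathbf G}
\newcommand{\zb}{\mathbf z}\newcommand{\vb}{\mathbf v}\newcommand{\ub}{\mathbf u}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\eb}{\mathbf e}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\core}{\mathrm{core}}
\newcommand{\Reg}{\mathrm{Regret}}\newcommand{\Qry}{\mathrm{Query}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Regret and Query Complexity for\\
Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference labels are a major cost of reinforcement learning from human feedback (RLHF). Ji, He and Gu modeled the problem as a $d$-dimensional linear contextual dueling bandit with a known sub-optimality gap $\Delta$, and obtained $\tilde O(d^2/\Delta)$ regret from $\tilde O(d^2/\Delta^2)$ queries. We determine the optimal order of both quantities for Bradley--Terry preferences with bounded rewards. With $A$ actions and $T$ rounds, our algorithm has regret $\tilde O(d\min\{d,\log A\}/\Delta)$ and makes $\tilde O(d\min\{d,\log(AT)\}/\Delta^2)$ queries, where the hidden logarithms involve neither $A$ nor $T$. It does not need to know $\Delta$ if optimal actions are unique. We prove matching lower bounds. In particular, with two actions the regret can be kept nearly linear in $d$ forever, while the number of queries must eventually be quadratic in $d$. For a general link function, we obtain regret $\tilde O(d\min\{d,A\}/\Delta)$ with $\tilde O(d^2/\Delta^2)$ queries.
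\end{abstract}

\section{Introduction}

RLHF trains a model from human comparisons of its responses \citep{christiano}. Every comparison has to be paid for, so a learner should respond well while asking few questions. \citet{ji} studied this problem as a linear contextual dueling bandit in which the learner chooses when to query. Their algorithm APPO takes the minimal sub-optimality gap $\Delta$ as an input. Their main theorem (Theorem 5.1) bounds its regret by $\tilde O(d^2/\Delta)$ and its number of queries by $\tilde O(d^2/\Delta^2)$, uniformly in the horizon $T$.

One of the two factors of $d$ comes from a confidence ellipsoid that covers all directions at once. In linear bandits this factor is necessary if there are exponentially many actions \citep{oh}. With fewer actions, the usual remedy is a union bound over all actions in all rounds \citep{auer,chu}. That remedy makes the regret depend on $T$. For logistic feedback, its existing implementations also pay an additive term of order $d^{2.5}$ or more \citep{li,jun21,bae}, which can exceed the bound one set out to improve.

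In this paper we remove the extra factor of $d$ from the regret at neither cost, and we find out when it can be removed from the query complexity. Write
\[
m_T=\min\{d,\log(AT)\},\qquad\text{so that}\qquad m_1=\min\{d,\log A\}.
\]
We make three contributions; see also Table~\ref{tab}.
\begin{itemize}
\item For the Bradley--Terry link, we propose \textbf{L}ayered \textbf{A}nchored \textbf{Q}uerying (LAQ). It has regret $\tilde O(dm_1/\Delta)$ and query complexity $\tilde O(dm_T/\Delta^2)$, simultaneously for all $T$. For polynomially many actions, this saves a factor of nearly $d$ in regret at every horizon, and in queries at every polynomial horizon. LAQ needs $\Delta$ only if optimal actions can tie.
\item We show that both bounds are optimal up to logarithmic factors that are free of $A$ and $T$. The lower bounds use i.i.d.\ contexts from a known distribution.
\item For every link function whose derivative is bounded below, as in \citet{ji}, a simpler algorithm has regret $\tilde O(d\min\{d,A\}/\Delta)$ and query complexity $\tilde O(d^2/\Delta^2)$.
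\end{itemize}

\begin{table}[ht]
\centering
\caption{Bounds for rewards of bounded range, omitting logarithms that are free of $A$ and $T$.}\label{tab}
\smallskip
\small
\begin{tabular}{lllll}
\toprule
 & Link & Regret & Queries & Needs $\Delta$\\
\midrule
\citet{ji} & general & $d^2/\Delta$ & $d^2/\Delta^2$ & always\\
Theorem~\ref{thm:main} & Bradley--Terry & $dm_1/\Delta$ & $dm_T/\Delta^2$ & only with ties\\
Theorem~\ref{thm:lower} (lower bound) & Bradley--Terry & $dm_1/\Delta$ & $dm_T/\Delta^2$ & --\\
Theorem~\ref{thm:general} & general & $d\min\{d,A\}/\Delta$ & $d^2/\Delta^2$ & only with ties\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\zb\|_{\bS}^2=\zb^\top\bS\zb$, $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. The symbol $\tilde O$ hides a polynomial in the quantity $\bar\iota$ of \eqref{eq:iota}, which does not depend on $A$ or $T$.

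\section{Related Work}

\paragraph{Reinforcement Learning from Human Feedback}
The closest works are \citet{ji} and \citet{sekhari}. The latter treats general function classes and adversarial contexts, and charges regret to both compared actions. It assumes a unique optimal action and does not need $\Delta$. Up to logarithms, its regret is $A^2\beta^2d/\Delta$ and its query complexity is $A^3\beta^3d^2/\Delta^2$, where $\beta$ is of order $d\log T$ for a linear class. \citet{zhao} give instance-dependent label complexity bounds for classifying a fixed pool of pairs, after a warm-up of order $d^2$.

\paragraph{Dueling and Linear Bandits}
Worst-case regret in linear contextual dueling bandits was studied by \citet{saha} and \citet{bengs}, among others. With numerical rewards, \citet{zhang23,zhang24} prove gap-dependent bounds that are constant in $T$ and at least quadratic in $d$. \citet{oh} prove an $\Omega(d^2/\Delta)$ lower bound using up to $2^{d+1}$ actions. Splitting the data into layers to make labels conditionally independent is due to \citet{auer}; see also \citet{chu}. We use this idea, together with confidence levels that depend on the layer, as in \citet{zhang24}. It was extended to logistic feedback by \citet{li}, \citet{jun21} and \citet{bae}. The last of these obtains regret $\sqrt{dT}+d^{2.5}$, up to logarithms and curvature constants, without assuming diverse contexts. \citet{jin} studies adaptively chosen action sets, which our Theorem~\ref{thm:main} does not cover.

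\paragraph{Active Learning}
In selective sampling, \citet{cesa} query according to an elliptical norm that ignores the labels, and \citet{dekel} compare an estimated margin with a confidence width. LAQ uses rules of both types. The order in which it applies them is what keeps $T$ out of the regret.

\section{Preliminaries}

We use the model of \citet{ji}. The action set $\cA$ has $A\ge2$ elements. The reward is $r(x,y)=\ip{\bt^*}{\bphi(x,y)}$, with a known feature map $\bphi$ and an unknown $\bt^*\in\RR^d$. Put $\zb(x;y,y')=\bphi(x,y)-\bphi(x,y')$. In round $t$ the learner sees a context $x_t$, picks $y_t^1,y_t^2\in\cA$, and may query. A query returns $o_t\in\{\pm1\}$ with
\[
\PP(o_t=1\mid\text{past},x_t,y_t^1,y_t^2)=\sigma(\ip{\bt^*}{\zb_t}),\qquad \zb_t=\zb(x_t;y_t^1,y_t^2).
\]
The contexts are i.i.d. Our upper bounds condition on them, so they also hold for any sequence fixed in advance. Let $y_t^*$ be an optimal action for $x_t$. All ties are broken by a fixed order. We measure
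\[
\Reg(T)=\sum_{t=1}^T\big(r(x_t,y_t^*)-r(x_t,y_t^1)\big)
\]
and $\Qry(T)$, the number of queries in the first $T$ rounds.

\begin{assumption}\label{as:bound}
For known $L$, $B$ and $R\ge1$, we have $\|\bphi(x,y)\|_2\le L/2$, $\|\bt^*\|_2\le B$ and $|r(x,y)-r(x,y')|\le R$ for all $x,y,y'$.
\end{assumption}

\begin{assumption}\label{as:link}
The link $\sigma:\RR\to[0,1]$ is known and differentiable, and $\dot\sigma\ge\kappa>0$ on $[-R,R]$.
\end{assumption}

Rewards in $[0,1]$ correspond to $R=1$. For the Bradley--Terry link $\sigma(u)=1/(1+e^{-u})$ we take $\kappa=\dot\sigma(R)$, so that $\kappa\le\sigma(-R)\le e^{-R}$.

\begin{assumption}\label{as:gap}
For some $\Delta\in(0,1]$, every gap $\max_{y'}r(x,y')-r(x,y)$ is either $0$ or at least $\Delta$.
\end{assumption}

\begin{assumption}\label{as:know}
The learner is given $\Delta_0\in[0,\Delta]$, and at least one of the following holds: (a) $\Delta_0=\Delta$; (b) in each context, all optimal actions have the same feature vector.
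\end{assumption}

Case (a) is the setting of \citet{ji}. Case (b) allows $\Delta_0=0$, that is, no knowledge of the gap. Finally, we set
\begin{equation}\label{eq:iota}
\iota=\log\frac{2d(1+LB)}{\kappa\delta},\qquad \bar\iota=\iota+\log\frac1\Delta,
\end{equation}
where $\delta\in(0,1)$ is the failure probability.

\section{Algorithm}\label{sec:alg}

LAQ is displayed in Algorithm~\ref{alg:main}. It keeps one estimator $\hat\bt_\ell$ for each layer $\ell\ge1$, with accuracy about $2^{-\ell}$. The uncertainty of a context is measured by
\[
D(x;\bS)=\max_{y,y'}\|\zb(x;y,y')\|^2_{\bS^{-1}}.
\]
For an integer $J\ge1$ define
\begin{equation}\label{eq:par}
\alpha=C_0JR^2/\kappa,\qquad \tau=1/(32\alpha J^2),\qquad \lambda=4^{-J}/B^2 .
\end{equation}
Layer $\ell$ uses $J_\ell=\lceil C_1(\iota+\ell)\rceil$, the corresponding values $\alpha_\ell,\tau_\ell,\lambda_\ell$, and
\[
\gamma_\ell=\frac{4^{-\ell}}{16\alpha_\ell},\qquad
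w_{\ell,t}=2^{-\ell}\min\Big\{\sqrt d+\sqrt{2J_\ell},\ \sqrt{2J_\ell+2\log(At^2)}\Big\}.
\]
The absolute constants $C_0,C_1\ge1$ are fixed in the proofs.

\begin{algorithm}[t]
\caption{Layered Anchored Querying (LAQ)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\hat\bt_0=\bm0$. Layer $\ell\ge1$ starts with empty datasets $\cW_\ell,\cC_\ell$, with $\Ub_\ell=\bL_\ell=\lambda_\ell\Ib$, and with $\hat\bt_\ell=\mathrm{Estimate}(\emptyset;J_\ell)$.
\FOR{$t=1,2,\dots$}
\FOR{$\ell=1,2,\dots$ until a pair has been played}
\STATE $g\leftarrow\arg\max_y\ip{\hat\bt_{\ell-1}}{\bphi(x_t,y)}$
\IF{$D(x_t;\Ub_\ell)>\tau_\ell$}
\STATE \emph{Warm-up query.} Play and query a pair attaining $D(x_t;\Ub_\ell)$. Add $(\zb_t,o_t)$ to $\cW_\ell$ and set $\Ub_\ell\leftarrow\lambda_\ell\Ib+\sum_{\zb\in\core(\cW_\ell)}\zb\zb^\top$.
\ELSIF{$D(x_t;\bL_\ell)>\gamma_\ell$}
\STATE \emph{Anchored query.} Let $\bzeta_t=\zb(x_t;a_t,b_t)$ attain $D(x_t;\bL_\ell)$. Play and query $y_t^1=g$ and $y_t^2\sim\mathrm{Uniform}\{a_t,b_t\}$. Add $(\zb_t,o_t)$ to $\cC_\ell$ and set $\bL_\ell\leftarrow\bL_\ell+\bzeta_t\bzeta_t^\top$.
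\ELSIF{$\ell\ge2$ and $\mathrm{Test}(x_t,\hat\bt_{\ell-1},w_{\ell-1,t})$ passes}
\STATE Play $y_t^1=y_t^2=g$ without a query.
\ENDIF
\ENDFOR
\STATE If layer $\ell$ made a query, set $\hat\bt_\ell\leftarrow\mathrm{Estimate}(\core(\cW_\ell)\cup\cC_\ell;J_\ell)$, with fresh randomness.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Anchored Queries}
To keep the regret small, the first action has to depend on past labels. We prevent this dependence from affecting which later rounds the layer queries. The matrix $\bL_\ell$ records the most uncertain pair $(a_t,b_t)$, although the comparison is made between the anchor $g$ and a random member of that pair. Whatever $g$ is, $\bzeta_t=\zb(x_t;g,b_t)-\zb(x_t;g,a_t)$. Averaging over the choice of $y_t^2$ therefore gives
\begin{equation}\label{eq:anchor}
\EE[\zb_t\zb_t^\top]\succeq\tfrac14\bzeta_t\bzeta_t^\top .
\end{equation}

\paragraph{Delayed Stopping Test}
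Let $g$ be greedy for $\bt$ in context $x$. We say that $\mathrm{Test}(x,\bt,w)$ passes if
\[
\ip{\bt}{\zb(x;g,y)}+\Delta_0>w\quad\text{for all $y$ with }\bphi(x,y)\ne\bphi(x,g).
\]
The test based on $\hat\bt_\ell$ is run only after layer $\ell+1$ has declined to query. Hence the query rounds of layer $\ell+1$ are selected without using the labels of layer $\ell$. To control the error of $\hat\bt_\ell$ in those rounds, a union bound over them alone suffices, and their number does not grow with $T$.

\paragraph{Gaussian Estimator}
We need confidence intervals in single directions without a warm-up of order $d^2$. Algorithm~\ref{alg:est} supplies them through a Markov chain whose output is almost a Gaussian centered at $\bt^*$. Driving a reversible chain by comparison outcomes is an idea found in \citet{sanborn}, \citet{negahban} and \citet{fotakis}.

The estimator requires every data point to have small leverage, and the warm-up queries ensure this. Call $S\subseteq\cW_\ell$ \emph{balanced} if $\|\zb\|^2_{\Ub(S)^{-1}}\le\tau_\ell$ for all $\zb\in S$, where $\Ub(S)=\lambda_\ell\Ib+\sum_{\zb\in S}\zb\zb^\top$. Repeated vectors count as different points. Adding points cannot increase a leverage, so a union of balanced sets is balanced. We write $\core(\cW_\ell)$ for the largest balanced subset. It grows with $\cW_\ell$. It is computed by deleting violating points one at a time, as in the outlier removal of \citet{dunagan}.

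The inner loop of LAQ always ends. A sufficiently deep empty layer makes a warm-up query unless all features of $x_t$ coincide, and in that case the test passes.

\begin{algorithm}[t]
\caption{$\mathrm{Estimate}(\{(\zb_i,o_i)\};J)$, with $\alpha,\tau,\lambda$ from \eqref{eq:par}}\label{alg:est}
\begin{algorithmic}[1]
\STATE Discard zero vectors. For each $j\in[d]$, append $\lceil1/\tau\rceil$ copies of $\sqrt{\lambda/\lceil1/\tau\rceil}\,\eb_j$ with independent uniform labels. Let $N$ be the resulting number of points.
\STATE Set $\bS=\sum_{i\le N}\zb_i\zb_i^\top$, $\vb_i=\sqrt\alpha\,\bS^{-1/2}\zb_i$ and $k=\lfloor N/(2J)\rfloor$. Permute the points uniformly at random. Draw $\Xb\sim\cN(\bm0,\Ib)$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $s=1+j/J$ and draw $k_j$ uniformly from $\{0,\dots,k-1\}$.
\FOR{the points $(\vb,o)$ in positions $jk+1,\dots,jk+k_j$}
\STATE Make one of three moves, each with probability $1/3$:\\
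(i) do nothing;\\
(ii) move to $\Xb'=\Xb+os\vb$ with probability $1\wedge\exp\big((\|\Xb\|_2^2-\|\Xb'\|_2^2)/(2s)\big)$;\\
(iii) if $|\vb^\top\Xb|>2R$, move to $\Xb-(\vb^\top\Xb)\vb/(2\|\vb\|_2^2)$.
\ENDFOR
\STATE Add an independent $\cN(\bm0,\Ib/J)$ vector to $\Xb$.
\ENDFOR
\RETURN $\sqrt\alpha\,\bS^{-1/2}\Xb$
\end{algorithmic}
\end{algorithm}

\paragraph{General Link Functions}
For a general link we use one online Newton estimator, in the manner of \citet{jun17}. Start with $\bt=\bm0$ and $\bS=B^{-2}\Ib$. In round $t$, do the following.
\begin{enumerate}
\item Replace $\bt$ by its projection, in the norm $\|\cdot\|_{\bS}$, onto $\{\bt':|\ip{\bt'}{\zb(x_t;y,y')}|\le R\ \forall y,y'\}$. Let $y_t^1$ be greedy for $\bt$.
\item Put $h=\max_y\|\zb(x_t;y_t^1,y)\|_{\bS^{-1}}$ and $\beta=1+\kappa^{-2}\log(3\det(B^2\bS)/\delta)$. If $\mathrm{Test}(x_t,\bt,2\sqrt\beta h)$ passes, do not query.
\item Otherwise, let $y_t^2$ attain $h$ with probability $1/2$, and be uniform on $\cA$ with probability $1/2$. Query, set $\bS\leftarrow\bS+\zb_t\zb_t^\top$, and then set $\bt\leftarrow\bt+\kappa^{-1}\big(\mathbf 1\{o_t=1\}-\sigma(\ip{\bt}{\zb_t})\big)\bS^{-1}\zb_t$.
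\end{enumerate}

\section{Theoretical Analysis}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma$ be the Bradley--Terry link and let Assumptions~\ref{as:bound}--\ref{as:know} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $T\ge1$,
\begin{align*}
\Reg(T)&\le\frac{CdR^2\bar\iota^2}{\kappa}\Big(\frac{m_1+\bar\iota}{\Delta}+R\bar\iota^3\Big)
=\tilde O\Big(\frac{d\min\{d,\log A\}}{\kappa\Delta}\Big),\\
\Qry(T)&\le\frac{CdR^2\bar\iota^2}{\kappa}\Big(\frac{m_T+\bar\iota}{\Delta^2}+\bar\iota^3\Big)
=\tilde O\Big(\frac{d\min\{d,\log(AT)\}}{\kappa\Delta^2}\Big).
\end{align*}
\end{theorem}

The second form of each bound uses $R\le\log(1/\kappa)\le\bar\iota$. The next theorem shows that both bounds are tight for $R=1$.

\begin{theorem}\label{thm:lower}
Let $d,A\ge2$ and $0<\Delta\le10^{-3}$. Consider Bradley--Terry instances with $R=1$, $L=2$, $B=5\Delta\sqrt d$ and minimal gap $\Delta$ that satisfy both cases of Assumption~\ref{as:know}. The contexts are i.i.d.\ from a known distribution. For every algorithm, which may also know $T$, the following hold.
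\begin{enumerate}
\item[(i)] If $T\ge dm_1/\Delta^2$, then on some instance $\Reg(T)\ge c\,dm_1/\Delta$ with probability at least $1/12$.
\item[(ii)] If $T\ge10^4$, then on some instance, with probability at least $1/12$,
\[
\Qry(T)\ge c\,dm_T/\Delta^2\qquad\text{or}\qquad\Reg(T)\ge\Delta\sqrt T/32 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A regret bound that is constant in $T$ excludes the second alternative in (ii) for large $T$. Thus a query bound that holds for all horizons must be $\Omega(d^2/\Delta^2)$, even for $A=2$, whereas the optimal regret for $A=2$ is $d/\Delta$ up to logarithms. At long horizons, the optimal query complexity is therefore much larger than the optimal regret divided by $\Delta$. The additional queries of LAQ are made while its first action is already optimal.
\end{remark}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:bound}--\ref{as:know}, with probability at least $1-\delta$, the algorithm for general links in Section~\ref{sec:alg} satisfies, for all $T\ge1$,
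\[
\Reg(T)=\tilde O\Big(\frac{d\min\{d,A\}}{\kappa^2\Delta}\Big),\qquad
\Qry(T)=\tilde O\Big(\frac{d^2}{\kappa^2\Delta^2}\Big).
\]
\end{theorem}

\begin{remark}
Assumption~\ref{as:know} cannot simply be dropped. Take one context with features $\eb_1,-\eb_1,\eb_2$, the Bradley--Terry link, and $\bt^*=(\epsilon,-1/2)$. Suppose that an algorithm is not told the gap and, for $\epsilon=0$, makes at most $n\ge1$ queries in total with probability $0.9$. Fix $T$. For one of the two tied actions, the event that it is played as $y_t^1$ at most $T/2$ times and $\Qry(T)\le n$ has probability at least $0.45$. Now take $|\epsilon|=1/(5n)$, with the sign that makes this action optimal. Each label probability changes by at most $|\epsilon|/2$, so the event keeps probability at least $0.35$. On it, the regret is at least $|\epsilon|T$.
\end{remark}

\section{Conclusion and Future Work}

We characterized, up to logarithms free of $A$ and $T$, the gap-dependent regret and query complexity of linear contextual dueling bandits with Bradley--Terry feedback and bounded rewards. We did not optimize these logarithms, and we do not claim that the dependence on $\kappa$ is optimal. The logarithmic dependence on $A$ is proved only for the Bradley--Terry link. Whether it is attainable for every link in Assumption~\ref{as:link} remains open. An empirical study is also left for future work.

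\appendix

\section{Proof of Theorems in Section~\ref{sec:results}}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:main}}

We use four lemmas, proved in Appendix~\ref{app:lem}. The first describes the stopping test.

\begin{lemma}\label{lem:test}
Let $y^*$ be optimal for $x$, and suppose that $|\ip{\bt-\bt^*}{\zb(x;y,y^*)}|\le w$ for all $y$. Then the greedy action for $\bt$ has gap at most $w$. If $\mathrm{Test}(x,\bt,w)$ passes, this action is optimal. If $2w<\Delta$, the test passes.
\end{lemma}

The second bounds the size of each layer over the entire run.

\begin{lemma}\label{lem:count}
On every run, layer $\ell$ makes at most $CdJ_\ell/\tau_\ell$ warm-up queries and at most $CdJ_\ell/\gamma_\ell$ anchored queries. The constant $C$ does not depend on $C_1$.
\end{lemma}

The third concerns the estimator under a fixed design.

\begin{lemma}\label{lem:gauss}
Let $\zb_1,\dots,\zb_n$, $n\ge0$, be fixed vectors and put $\bS=\lambda\Ib+\sum_i\zb_i\zb_i^\top$. Suppose that $|\ip{\bt^*}{\zb_i}|\le R$ and $\|\zb_i\|^2_{\bS^{-1}}\le\tau$ for all $i$, and that the labels are independent Bradley--Terry labels. For a suitable $C_0$, the output of Algorithm~\ref{alg:est} is within total variation distance $3\sqrt{(n+2d/\tau)2^{-J}}$ of $\cN(\bt^*,2\alpha\bS^{-1})$.
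\end{lemma}

The fourth gives two confidence widths. The one for query rounds does not depend on time.

\begin{lemma}\label{lem:conf}
For a suitable $C_1$, the following holds with probability at least $1-\delta$. For all $\ell\ge1$, all rounds $t$ whose inner loop enters layer $\ell+1$, and all $y$, the current $\hat\bt_\ell$ satisfies
\[
|\ip{\hat\bt_\ell-\bt^*}{\zb(x_t;y,y_t^*)}|\le
\begin{cases}w_{\ell,1}&\text{if layer $\ell+1$ queries in round $t$},\\ w_{\ell,t}&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:conf}. Fix $T$, and let $H$ be the least $\ell\ge1$ with $2w_{\ell,T}<\Delta$. Since $w_{\ell,t}$ is nondecreasing in $t$, Lemma~\ref{lem:test} shows that no round $t\le T$ enters layer $H+2$.

From $w_{\ell,T}\le2^{-\ell}(\sqrt d+\sqrt{2J_\ell})$ we get $H\le C\bar\iota$. Hence, for $\ell\le H+1$,
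\[
J_\ell\le C\bar\iota,\qquad \alpha_\ell\le CR^2\bar\iota/\kappa,\qquad w_{\ell,t}\le C2^{-\ell}\sqrt{m_t+\bar\iota}.
\]
Minimality of $H$ then gives $4^H\le C(m_T+\bar\iota)/\Delta^2$. Put $V=dR^2\bar\iota^2/\kappa$. By Lemma~\ref{lem:count}, layers $1,\dots,H+1$ together make at most $CV\bar\iota^3$ warm-up queries, and layer $\ell\le H+1$ makes at most $CV4^\ell$ anchored queries. Summing over $\ell$ proves the query bound.

Rounds without a query have zero regret by Lemma~\ref{lem:test}. The warm-up queries and the anchored queries of layer $1$ cost at most $R$ each, hence at most $CVR\bar\iota^3$ in total. Now consider an anchored query of layer $\ell+1$, where $1\le\ell\le H$. By Lemmas~\ref{lem:test} and~\ref{lem:conf}, it costs at most $w_{\ell,1}\le2^{-\ell}\rho$, where $\rho=C\sqrt{m_1+\bar\iota}$. By Assumption~\ref{as:gap}, it costs nothing if $2^{-\ell}\rho<\Delta$. These queries therefore contribute at most
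\[
\sum_{\ell\ge1:\,2^\ell\le\rho/\Delta}CV4^{\ell+1}2^{-\ell}\rho\le\frac{CV\rho^2}{\Delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Instances}
Let $M$ be an integer with $2\le M\le M_{\max}:=\max\{2,\lfloor e^{(d-1)/8}\rfloor\}$. Put $k=\min\{d-1,\lceil8\log M\rceil\}$ and $b=\lfloor(d-1)/k\rfloor$. Then $\log M\le k\le10\log M$ and $b\ge d/(4k)$, so
\begin{equation}\label{eq:blocks}
\tfrac1{40}d\log M\le b\log^2M\le d\log M .
\end{equation}
There is a code $\mathcal U\subseteq\{\pm k^{-1/2}\}^k$ of size $M$ whose distinct words have inner product at most $1/2$. For $M=2$, take two opposite points. Otherwise $M\le e^{k/8}$, and greedy selection succeeds, because each word excludes at most an $e^{-k/8}$ fraction of the cube by Hoeffding's inequality. Split $\mathcal U$ into $G=\lceil M/(A-1)\rceil$ groups of size at most $A-1$.

Reserve one coordinate $\eb_0$ of $\RR^d$ and $b$ further disjoint blocks of $k$ coordinates. The context is uniform on the pairs $(j,i)\in[b]\times[G]$. Context $(j,i)$ has one action for each word in group $i$, whose feature is that word placed in block $j$. The remaining actions, of which there is at least one, have feature $\eb_0$. Draw $\ub_1,\dots,\ub_b$ independently and uniformly from $\mathcal U$, and set
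\[
\bt^*=(3\Delta,4\Delta\ub_1,\dots,4\Delta\ub_b,\bm0),\qquad\text{so that }\|\bt^*\|_2\le5\Delta\sqrt b .
\]
In block $j$, the word $\ub_j$ has reward $4\Delta$ and all other words have rewards in $[-4\Delta,2\Delta]$. The feature $\eb_0$ has reward $3\Delta$. So these instances have the properties in the theorem. We claim that, with $n=\lfloor b\log^2M/(1000\Delta^2)\rfloor\ge200$ and any $T\ge100G$,
\begin{equation}\label{eq:claim}
\PP\big(\Qry(T)>n\ \text{ or }\ \Reg(T)\ge\Delta T/(32G)\big)\ge1/12 .
\end{equation}
Modify the algorithm to stop querying after $n$ queries. This does not change runs with $\Qry(T)\le n$, so it suffices to show that the modified algorithm has the stated regret with probability at least $1/12$.

\paragraph{Information in the Labels}
We use the mixture bound of \citet{kakade}. Fix the contexts and the internal randomness, which are independent of $\bt^*$. For any $\bt\in\RR^d$, the sequence $h$ of labels received up to time $T$ has probability $P_{\bt}(h)=\prod_i\sigma(o_i\ip{\bt}{\zb_i})$. There are at most $n$ factors, and $\|\zb_i\|_2\le2$. Let $Q$ be the mixture of $P_{\bt}$ over $\bt\sim\cN(\bm0,s\Ib)$. Jensen's inequality and $(\log\sigma)''\ge-1/4$ give
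\[
\log Q(h)\ge\EE_{\bt\sim\cN(\bt^*,s\Ib)}\log P_{\bt}(h)-\frac{\|\bt^*\|_2^2}{2s}
\ge\log P_{\bt^*}(h)-\frac{sn}{2}-\frac{25b\Delta^2}{2s}.
\]
The mutual information between $(\ub_j)_j$ and everything the learner sees is at most $\EE\log(P_{\bt^*}(h)/Q(h))$. Optimizing $s$ bounds it by $5\Delta\sqrt{bn}<(b/6)\log M$.

\paragraph{From Information to Regret}
The internal randomness and the history before round $t$ determine the map from $x_t$ to $y_t^1$. Let $p_t$ be the fraction of blocks in which this map is suboptimal for at least one context. In any other block $j$, the only word it selects is $\ub_j$. The map thus yields guesses of the $\ub_j$ whose average success probability is at least $1-\EE p_t$.

Suppose this average is at least $3/4$. By independence of the $\ub_j$, data processing and convexity, the information is then at least $b\,\mathrm{kl}(3/4\|1/M)$, where $\mathrm{kl}$ is the binary relative entropy. We have $\mathrm{kl}(3/4\|1/M)\ge(\log M)/6$: the left side exceeds $0.13$ for $M=2$, and exceeds $\frac34\log M-0.57$ for $M\ge3$. This contradicts the information bound. So $\EE p_t\ge1/4$ for every $t\le T$.

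Since $p_t\le1$, we have $\sum_{t\le T}p_t\ge T/8$ with probability at least $1/7$. Given $\bt^*$, the internal randomness and the past, round $t$ is suboptimal with probability at least $p_t/G$. Apply Lemma~\ref{aux:mart} with $u=T/(32G)\ge3$. With probability at least $1/7-e^{-3}>1/12$, there are at least $T/(32G)$ suboptimal rounds. This proves \eqref{eq:claim} on average over the $\ub_j$, and hence for some fixed choice of them.

\paragraph{Choice of $M$}
For (i), take $M=\min\{A,M_{\max}\}$. Then $G\le2$ and $cm_1\le\log M\le m_1$. Apply \eqref{eq:claim} at horizon $n$, where its first alternative is impossible. By \eqref{eq:blocks}, $c\,dm_1/\Delta^2\le n\le dm_1/\Delta^2\le T$, and (i) follows.

For (ii), take $M=\min\{(A-1)\lfloor\sqrt T\rfloor,M_{\max}\}$. Then $G\le\sqrt T\le T/100$ and $\log M\ge cm_T$. Now \eqref{eq:blocks} and \eqref{eq:claim} give (ii). \qed

\subsection{Proof of Theorem~\ref{thm:general}}

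Number the queries $i=1,2,\dots$. Let $\bt_i$ and $h_i$ be the values used in query $i$, and let $\bS_i$ and $\beta_i$ be the values after it. Define
\[
e_i(y)=\ip{\bt_i-\bt^*}{\zb(x_i;y_i^1,y)},\qquad e_i=e_i(y_i^2),\qquad
\xi_i=\mathbf 1\{o_i=1\}-\sigma(\ip{\bt^*}{\zb_i}).
\]
Projections do not increase $\|\bt-\bt^*\|_{\bS}^2$. Expanding the square and using Assumption~\ref{as:link}, update $i$ increases this quantity by at most
\[
e_i^2+2\kappa^{-1}(\xi_ie_i-\kappa e_i^2)+\kappa^{-2}\|\zb_i\|^2_{\bS_i^{-1}}.
\]
By Hoeffding's lemma, $\exp\sum_{i\le n}(2\kappa\xi_ie_i-\kappa^2e_i^2/2)$ is a supermartingale. By Ville's inequality, it stays below $3/\delta$ with probability at least $1-\delta/3$. Also $\sum_{i\le n}\|\zb_i\|^2_{\bS_i^{-1}}\le\log\det(B^2\bS_n)$. So at any time at which $n$ queries have been made,
\begin{equation}\label{eq:ons}
\|\bt-\bt^*\|^2_{\bS_n}+\frac12\sum_{i\le n}e_i^2\le\beta_n\le\frac{2\Gamma_n}{\kappa^2},\qquad
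\Gamma_n:=d\log\Big(1+\frac{nL^2B^2}d\Big)+\log\frac3\delta .
\end{equation}
Since $\sigma$ takes values in $[0,1]$, we have $2\kappa R\le1$. Apply Lemma~\ref{aux:mart} with $u=\log(3/\delta)$ twice. First apply it to $1\wedge\|\zb_i\|^2_{\bS_{i-1}^{-1}}$, whose sum is at most $2\log\det(B^2\bS_n)$. Then apply it to $e_i^2/(4R^2)$. The action $y_i^2$ attains $h_i$ with probability at least $1/2$ and equals $y_i^*$ with probability at least $1/(2A)$. We obtain, with overall probability at least $1-\delta$ and for all $n$,
\begin{equation}\label{eq:two}
\sum_{i\le n}(1\wedge h_i^2)\le8\Gamma_n,\qquad
\sum_{i\le n}e_i(y_i^*)^2\le4A\sum_{i\le n}e_i^2+16AR^2\log\frac3\delta\le\frac{20A\Gamma_n}{\kappa^2}.
\end{equation}

By \eqref{eq:ons} and the triangle inequality, Lemma~\ref{lem:test} applies in every round with $w=2\sqrt\beta h$. Thus rounds without a query have no regret, and $16\beta_nh_i^2\ge\Delta^2$ for $i\le n$. With \eqref{eq:two}, this gives $n\le256\Gamma_n^2/(\kappa\Delta)^2$. As $\Gamma_n$ is logarithmic in $n$, we get $n=\tilde O(d^2/(\kappa\Delta)^2)$ and $\Gamma_n=\tilde O(d)$.

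The regret $r_i$ of query $i$ satisfies $r_i\le R$ and $r_i\le e_i(y_i^*)\le\sqrt{\beta_n}h_i$. By Assumption~\ref{as:gap}, also $r_i\le r_i^2/\Delta$. Hence \eqref{eq:two} gives $\sum_{i\le n}r_i\le\Gamma_n\min\{20A,16\Gamma_n\}/(\kappa^2\Delta)$. \qed

\section{Proof of Lemmas in Appendix~\ref{app:thm}}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:test}}

The greedy action $g$ has gap at most $w-\ip{\bt}{\zb(x;g,y^*)}\le w$. If the test passes, then either $\bphi(x,g)=\bphi(x,y^*)$, or the first bound is less than $\Delta_0\le\Delta$. In both cases $g$ is optimal.

Let $2w<\Delta$. In case (a) of Assumption~\ref{as:know}, the test passes because $\Delta_0>w$. In case (b), every $y$ with $\bphi(x,y)\ne\bphi(x,y^*)$ satisfies $\ip{\bt}{\zb(x;y^*,y)}\ge\Delta-w>w$. So $\bphi(x,g)=\bphi(x,y^*)$, and the test passes. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

We drop the index $\ell$. Each anchored query raises $\log\det\bL$ by at least $\log(1+\gamma)\ge\gamma/2$.

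For warm-up queries, let $S=\core(\cW)$. We first show that
\begin{equation}\label{eq:peel}
\log\det\Ub(S\cup E)\ge\log\det\Ub(S)+\tau|E|\qquad\text{for all }E\subseteq\cW\setminus S.
\end{equation}
If $E\ne\emptyset$, then $S\cup E$ is not balanced, so it has a point of leverage greater than $\tau$. This point lies in $E$, since $S$ is balanced. Deleting it multiplies the determinant by at most $1-\tau\le e^{-\tau}$. Induction gives \eqref{eq:peel}.

Suppose a new point $\zb$ enlarges the core from $S$ to $S'$. Then $\zb\in S'$, by maximality of $S$. Write $S'=S\cup E\cup\{\zb\}$ as a disjoint union. The log-determinant rises by at least $\tau|E|$ by \eqref{eq:peel}, and by at least $\log(1+\tau)$ by the query rule. So it rises by at least $\tau|S'\setminus S|/2$. Adding up these increments and applying \eqref{eq:peel} to the points outside the core gives $\log\det(\Ub(\cW)/\lambda)\ge\tau|\cW|/2$.

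In both cases, with $\eta=\gamma$ or $\eta=\tau$, the AM--GM inequality shows that the count $n$ satisfies
\[
n\eta/2\le d\log\big(1+nL^2/(\lambda d)\big).
\]
Put $p=n\eta/(2d)$ and $q=2L^2/(\lambda\eta)$. Then $p\le\log(1+pq)\le p/2+1+\log(1+q)$. Finally $\log(1+q)\le CJ_\ell$, because $J_\ell\ge\iota+\ell$ and $R\le\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

The proof has three steps. Each move nearly decreases the relative entropy to a Gaussian target. The decrease controls one directional component of the Fisher information after smoothing. Averaging over directions and applying the log-Sobolev inequality then halves the relative entropy in each stage. The second step needs a discrete integration by parts, which we prove first.

\begin{lemma}\label{lem:parts}
Let $0<\nu\le1$, $a\in[\nu,2\nu]$ and $b_0\ge0$. Let $\varphi$ be the density of $\cN(0,\nu)$. If $f\ge0$ and $\int(1+|t|)f\varphi\,dt<\infty$, then
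\[
\Big|\int tf\varphi\,dt\Big|\le(4+b_0)\int|f(t+a)-f(t)|\,\big(\varphi(t)\wedge\varphi(t+a)\big)dt
+\int\big(2(|t|-b_0)_++Ce^{-1/\nu}\big)f\varphi\,dt .
\]
\end{lemma}

\begin{proof}
Put $b=b(t)=\max\{|t|,|t+a|\}$ and $F(t)=\sum_{i\ge0}(b+ia)\varphi(b+ia)$. The function $u\varphi(u)$ is unimodal on $[b,\infty)$. Its supremum there is at most $(b+\sqrt\nu)\varphi(b)$, and its integral is $\nu\varphi(b)$. Therefore
\begin{equation}\label{eq:F}
0\le F(t)\le(b+\sqrt\nu+\nu/a)\varphi(b)\le\big(4+(|t|\wedge|t+a|)\big)\big(\varphi(t)\wedge\varphi(t+a)\big).
\end{equation}
Checking the cases $t\ge a/2$, $t<-a/2$ and $-a/2\le t<a/2$ gives
\[
t\varphi(t)=F(t-a)-F(t)+\mathbf 1\{-a/2\le t<a/2\}\,Z(t),\qquad Z(t)=\sum_{i\in\mathbb Z}(t+ia)\varphi(t+ia).
\]
By Poisson summation, $\sum_i\varphi(t+ia)=a^{-1}\sum_{j\in\mathbb Z}e^{-2\pi^2j^2\nu/a^2}\cos(2\pi jt/a)$. The function $Z$ is $-\nu$ times the derivative of this sum. So
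\[
|Z|\le\frac{4\pi}{\nu}\sum_{j\ge1}je^{-\pi^2j^2/(2\nu)}\le Ce^{-1/\nu},
\]
while $\varphi\ge c$ on $[-a/2,a/2]$. Multiplying the identity by $f$ and integrating yields
\[
\Big|\int tf\varphi\,dt\Big|\le\int|f(t+a)-f(t)|F(t)\,dt+Ce^{-1/\nu}\int f\varphi\,dt.
\]
In \eqref{eq:F}, use $|t|\wedge|t+a|\le b_0+((|t|\wedge|t+a|)-b_0)_+$. For the positive part, use $|f(t+a)-f(t)|\le f(t+a)+f(t)$. This gives the claim.
\end{proof}

\paragraph{Setup}
The appended points contribute $\lambda\Ib$ to $\bS$ and have leverage at most $\tau$. Their logits $\ip{\bt^*}{\zb}$ are at most $\sqrt\lambda B\le R$ in absolute value. A uniform label has relative entropy $\log\cosh(u/2)\le u^2/8$ with respect to a Bradley--Terry label with logit $u$. These entropies sum to at most $\lambda B^2/8$. By Pinsker's inequality, at a cost of $2^{-J}$ in total variation, we may assume that all $N$ labels follow the model. Note that $d/\tau\le N\le n+2d/\tau$.

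Let $\bmu=\bS^{1/2}\bt^*/\sqrt\alpha$, and let $q_s$ denote $\cN(\bmu,s\Ib)$ and its density. Then
\[
\vb_i^\top\bmu=\ip{\bt^*}{\zb_i}\in[-R,R],\qquad\sum_i\vb_i\vb_i^\top=\alpha\Ib,\qquad\|\vb_i\|_2^2\le\alpha\tau=\frac1{32J^2}.
\]
We must show that the final $\Xb$ is close to $q_2$.

In Steps 1 and 2, fix $s\in[1,2-1/J]$, one of the vectors $\vb$, and a law $P=fq_s$ with $\KL(P\|q_s)<\infty$. Such a law has finite second moments. Let $K_{\vb}$ be the kernel of one inner step, averaged over the label and the choice of move. Put $u^*=\vb^\top\bmu$, $\psi(\xb)=(\vb^\top\xb)^2\mathbf 1\{|\vb^\top\xb|>2R\}$, and
\[
\cE=\int\Big(\sqrt{f(\xb+s\vb)}-\sqrt{f(\xb)}\Big)^2\big(q_s(\xb)\wedge q_s(\xb+s\vb)\big)d\xb .
\]

\paragraph{Step 1: Decrease of Relative Entropy}
We show that
\begin{equation}\label{eq:drop}
\KL(P\|q_s)-\KL(PK_{\vb}\|q_s)\ge\frac\kappa6\cE+\frac13\EE_P\psi-\frac23e^{-J}.
\end{equation}
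Let $\xb'=\xb+s\vb$. We have
\[
\frac{q_s(\xb')}{q_s(\xb)}=e^{u^*}\exp\Big(\frac{\|\xb\|_2^2-\|\xb'\|_2^2}{2s}\Big),\qquad \sigma(u^*)=e^{u^*}\sigma(-u^*).
\]
So under $q_s$, the flows of move (ii) from $\xb$ to $\xb'$ and from $\xb'$ to $\xb$ both equal
\[
\big(q_s(\xb)\sigma(u^*)\big)\wedge\big(q_s(\xb')\sigma(-u^*)\big)\ge\kappa\,\big(q_s(\xb)\wedge q_s(\xb')\big).
\]
The equal mixture $K_1$ of moves (i) and (ii) is therefore reversible for $q_s$, and it stays put with probability at least $1/2$.

The next argument follows \citet{miclo}. Under any probability measure, $\mathrm{Ent}(f):=\EE[f\log f]-\EE f\log\EE f$ is at least $\mathrm{Var}(\sqrt f)$. Indeed, if $\EE f=1$, Jensen's inequality gives $\EE[f\log f]\ge-2\log\EE\sqrt f\ge1-(\EE\sqrt f)^2$. Hence
\[
\KL(P\|q_s)-\KL(PK_1\|q_s)=\int\mathrm{Ent}_{K_1(\xb,\cdot)}(f)\,q_s(\xb)d\xb
\ge\int\mathrm{Var}_{K_1(\xb,\cdot)}(\sqrt f)\,q_s(\xb)d\xb\ge\frac\kappa4\cE .
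\]
The last inequality keeps only the contribution of the two atoms $\xb$ and $\xb'$ to the variance.

Let $K_2$ be move (iii). It halves $u=\vb^\top\xb$ when $|u|>2R$, and it fixes the component orthogonal to $\vb$. Under $q_s$, the variable $u$ is $\cN(u^*,h)$ with $h=s\|\vb\|_2^2\le1/(16J^2)$, and it is independent of that component. Consider the finite measure $\tilde q=e^\psi q_s$. The part of $\tilde q$ that is not moved is at most $q_s$. For $|u|>2R$, the image of the moved part has density, relative to $q_s$ and at the point $u/2$,
\[
2\exp\Big(u^2-\frac{3u^2/4-uu^*}{2h}\Big)\le2\exp\Big(u^2-\frac{u^2}{8h}\Big)\le2e^{-1/(4h)}\le2e^{-J}.
\]
So $\tilde qK_2\le(1+2e^{-J})q_s$. The data processing inequality remains valid for a finite reference measure, as one sees by normalizing it. It gives
\[
\KL(P\|q_s)-\EE_P\psi=\KL(P\|\tilde q)\ge\KL(PK_2\|\tilde qK_2)\ge\KL(PK_2\|q_s)-2e^{-J}.
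\]
Since $K_{\vb}=\frac23K_1+\frac13K_2$, convexity of relative entropy yields \eqref{eq:drop}.

\paragraph{Step 2: Fisher Information after Smoothing}
Put $\epsilon=1/J$ and $s'=s+\epsilon$. Let $\Xb\sim P$ and $\Yb=\Xb+\sqrt\epsilon\,\Gb$, where $\Gb$ is an independent standard Gaussian vector. Write $P^+$ for the law of $\Yb$ and $p^+$ for its density. Define
\[
I_{\vb}(P)=\EE\big(\vb^\top\nabla\log(p^+/q_{s'})(\Yb)\big)^2.
\]
We show that, for an absolute constant $C_*\ge1$,
\begin{equation}\label{eq:fisher}
I_{\vb}(P)\le\frac{C_*R^2}{\kappa}\Big(\KL(P\|q_s)-\KL(PK_{\vb}\|q_s)+e^{-J}\Big).
\end{equation}
Differentiating the convolution gives $\nabla\log(p^+/q_{s'})(\yb)=\EE[\Wb\mid\Yb=\yb]$, where
\[
\Wb=\frac{\Xb-\bmu-(s/s')(\Yb-\bmu)}{\epsilon}=\frac{\Xb-\bmu}{s'}-\frac{s\,\Gb}{s'\sqrt\epsilon}.
\]
The joint density of $(\Xb,\Yb)$ is $f(\xb)\Pi(\xb,\yb)$, where $\Pi$ is the joint density in the case $P=q_s$. Under $\Pi$ and given $\Yb=\yb$, the vector $\Xb$ is Gaussian with mean $\bmu+(s/s')(\yb-\bmu)$ and covariance $(s\epsilon/s')\Ib$. Under this conditional law, $t=\vb^\top\Wb$ is $\cN(0,\nu)$ with $\nu=s\|\vb\|_2^2/(s'\epsilon)\le1/(32J)$. It is independent of the component of $\Xb$ orthogonal to $\vb$. Replacing $\xb$ by $\xb+s\vb$ increases $t$ by $a=s'\nu\in[\nu,2\nu]$.

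Apply Lemma~\ref{lem:parts} with $b_0=3R+1$ on each line parallel to $\vb$, and integrate over the lines. With $\Pi_\wedge(\xb,\yb)=\Pi(\xb,\yb)\wedge\Pi(\xb+s\vb,\yb)$, this gives
\[
\big|\EE[t\mid\Yb=\yb]\big|\le\frac{8R}{p^+(\yb)}\int|f(\xb+s\vb)-f(\xb)|\,\Pi_\wedge\,d\xb
+\EE\big[2(|t|-b_0)_+\,\big|\,\Yb=\yb\big]+Ce^{-J}.
\]
Since $\int(\sqrt{f(\xb+s\vb)}+\sqrt{f(\xb)})^2\,\Pi_\wedge\,d\xb\le4p^+(\yb)$, the Cauchy--Schwarz inequality bounds the square of the integral by
\[
4p^+(\yb)\int\Big(\sqrt{f(\xb+s\vb)}-\sqrt{f(\xb)}\Big)^2\Pi_\wedge\,d\xb .
\]
Also $\int\Pi_\wedge\,d\yb\le q_s(\xb)\wedge q_s(\xb+s\vb)$. Squaring and integrating against $p^+$, we find
\[
I_{\vb}(P)\le C\big(R^2\cE+\EE(|t|-b_0)_+^2+e^{-J}\big).
\]
By the second formula for $\Wb$,
\[
(|t|-b_0)_+\le(|\vb^\top\Xb|-2R)_++(|\vb^\top\Gb|/\sqrt\epsilon-1)_+ .
\]
The Gaussian variable $\vb^\top\Gb/\sqrt\epsilon$ has variance at most $1/(32J)$. Hence $\EE(|t|-b_0)_+^2\le2\EE_P\psi+Ce^{-J}$. By \eqref{eq:drop}, the bracket in \eqref{eq:fisher} is at least $\kappa\cE/6+\EE_P\psi/3+e^{-J}/3$. This proves \eqref{eq:fisher}.

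\paragraph{Step 3: Contraction}
Set $C_0=32C_*$. Let $\cG_r$ be the event that the vectors in positions after $r$ satisfy $\sum\vb\vb^\top\succeq(\alpha/4)\Ib$. It is determined by the first $r$ entries of the permutation, and it shrinks as $r$ grows. Since $Jk\le N/2$, Lemma~\ref{aux:chernoff} gives $\PP(\cG_{Jk}^c)\le de^{-1/(16\tau)}\le N2^{-J}$.

For $0\le i\le k$, let $P_{j,i}$ be the law that $\Xb$ would have after $i$ steps of stage $j$, given the permutation and $k_0,\dots,k_{j-1}$. It depends on the permutation only through the first $jk+i$ entries. Each label is used at most once, so $P_{j,i+1}=P_{j,i}K_{\vb}$, where $\vb$ is in position $jk+i+1$. Moreover $P_{j+1,0}=P_{j,k_j}^+$. Write $s_j=1+j/J$ and
\[
\Phi_j=\EE\big[\mathbf 1_{\cG_{jk}}\KL(P_{j,0}\|q_{s_j})\big].
\]
All relative entropies here are finite, by \eqref{eq:drop} and data processing.

Given the first $jk+i$ entries, the next vector $\vb$ is uniform among the remaining ones. On $\cG_{jk+i}$, Lemma~\ref{aux:lsi} and $s_{j+1}\le2$ therefore give
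\[
\EE_{\vb}\,I_{\vb}(P_{j,i})\ge\frac{\alpha}{4N}\KL(P_{j,i}^+\|q_{s_{j+1}}).
\]
Combine this with \eqref{eq:fisher}, multiply by $\mathbf 1_{\cG_{jk+i}}$, and take expectations. The bracket in \eqref{eq:fisher} is nonnegative, so we may enlarge its indicator to $\mathbf 1_{\cG_{jk}}$. On the other side we shrink the indicator to $\mathbf 1_{\cG_{(j+1)k}}$. Summing over $i=0,\dots,k-1$ and telescoping gives
\[
\frac{\alpha k}{4N}\Phi_{j+1}\le\frac{C_*R^2}{\kappa}\big(\Phi_j+ke^{-J}\big).
\]
Since $N\ge2J$, we have $k\ge N/(4J)$. Thus $\Phi_{j+1}\le(\Phi_j+Ne^{-J})/2$. Initially,
\[
\Phi_0\le\frac{\|\bmu\|_2^2}2=\frac1{2\alpha}\sum_i(\vb_i^\top\bmu)^2\le N,
\]
so $\Phi_J\le2N2^{-J}$. By Pinsker's inequality and convexity, the total variation error, including the change of labels in the setup, is at most $2^{-J}+N2^{-J}+\sqrt{N2^{-J}}$. This proves the lemma if $N2^{-J}\le1$. Otherwise the lemma is trivial. \qed

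\subsection{Proof of Lemma~\ref{lem:conf}}

Condition on the contexts. Give each layer $\ell$ its own independent source of randomness $\omega_\ell$. For every round, $\omega_\ell$ contains a fair coin for choosing $y_t^2$ and a uniform variable that generates the label if layer $\ell$ queries. It also contains the seeds of Algorithm~\ref{alg:est}. No layer is affected by a higher one. By induction, the whole trajectory of $\hat\bt_\ell$ is a function of $\omega_1,\dots,\omega_\ell$.

Fix $\ell$ and condition also on $\omega_1,\dots,\omega_{\ell-1}$. The tests run in layers up to $\ell$ use only $\hat\bt_1,\dots,\hat\bt_{\ell-1}$. Within any layer, the decision to query and the updates of $\Ub$ and $\bL$ depend only on the contexts that enter that layer. The following objects are therefore deterministic:
\begin{itemize}
\item the rounds that enter layers $\ell$ and $\ell+1$, and the rounds in which these layers query;
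\item the warm-up vectors, the pairs $(a_t,b_t)$ and the anchors of layer $\ell$, and the trajectories of $\Ub_\ell$ and $\bL_\ell$.
\end{itemize}

Let $N_\ell$ be the sum of the two bounds in Lemma~\ref{lem:count}. The estimator $\hat\bt_\ell$ is computed at most $N_\ell+1$ times. Fix one of these versions. Let $\Ub$ and $\bL$ be the matrices of layer $\ell$ at that time, and let $\bS=\Ub+\sum_{\zb\in\cC_\ell}\zb\zb^\top$ be the matrix of its data. Every data point satisfies $\|\zb\|^2_{\bS^{-1}}\le\|\zb\|^2_{\Ub^{-1}}\le\tau_\ell$. For points of the core, this is the definition. For anchored points, it holds because their contexts did not trigger a warm-up query and $\Ub_\ell$ only grows.

Let $\bar\bS$ be the expectation of $\bS$ over the coins. Then $\bar\bS\succeq\Ub$, and $\bar\bS\succeq\bL/4$ by \eqref{eq:anchor}. Split $\Ub$ into $\lceil1/\tau_\ell\rceil$ equal deterministic summands, and conjugate all summands of $\bS$ by $\bar\bS^{-1/2}$. Each then has norm at most $\tau_\ell$. By Lemma~\ref{aux:chernoff}, $\bS\succeq\bar\bS/2\succeq\bL/8$, except with probability $de^{-1/(8\tau_\ell)}\le de^{-J_\ell}$.

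Condition on coins for which this holds. The design is now fixed and its labels are independent. By Lemma~\ref{lem:gauss}, at a cost of $3\sqrt{(N_\ell+2d/\tau_\ell)2^{-J_\ell}}$ in probability, we may replace this version by $\bt^*+\sqrt{2\alpha_\ell}\,\bS^{-1/2}\Gb$, with $\Gb$ standard Gaussian.

The rounds that enter layer $\ell+1$ while this version is current form a deterministic set. Each of them has $D(x_t;\bL)\le\gamma_\ell$. So each error in the lemma equals $\ip{\mathbf a}{\Gb}$ for a deterministic vector $\mathbf a$ with $\|\mathbf a\|_2^2\le16\alpha_\ell\gamma_\ell=4^{-\ell}$. Gaussian tail bounds give three statements.
\begin{itemize}
\item Except with probability $e^{-J_\ell}$, we have $\|\Gb\|_2\le\sqrt d+\sqrt{2J_\ell}$. Then all errors are at most $2^{-\ell}(\sqrt d+\sqrt{2J_\ell})$.
\item Except with probability $\sum_t2e^{-J_\ell}/t^2\le4e^{-J_\ell}$, the errors in every round $t$ are at most $2^{-\ell}\sqrt{2J_\ell+2\log(At^2)}$.
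\item Except with probability $2N_{\ell+1}e^{-J_\ell}$, the errors in the query rounds of layer $\ell+1$ are at most $2^{-\ell}\sqrt{2J_\ell+2\log A}$. Here we use that these rounds are deterministic and that there are at most $N_{\ell+1}$ of them.
\end{itemize}
Together they give the claimed widths for this version. Since $J_{\ell+1}\le2J_\ell$, the failure probability over all versions is at most
\[
(N_\ell+1)\Big((d+5+2N_{\ell+1})e^{-J_\ell}+3\sqrt{(N_\ell+2d/\tau_\ell)2^{-J_\ell}}\Big)
\le\big(CdJ_\ell2^\ell/\kappa\big)^C\,2^{-J_\ell/2},
\]
with $C$ independent of $C_1$. For a large enough absolute constant $C_1$, this is at most $2^{-\ell}\delta$. A union bound over $\ell$ finishes the proof. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Matrix Chernoff bound, \citealp{tropp11,tropp12}]\label{aux:chernoff}
Let $\mathbf S$ be a finite sum of positive semidefinite $d\times d$ random matrices of norm at most $\rho$. Suppose that they are independent, or sampled uniformly without replacement from a finite family. If $\lambda_{\min}(\EE\mathbf S)\ge\mu>0$, then $\PP(\lambda_{\min}(\mathbf S)\le\mu/2)\le de^{-\mu/(8\rho)}$.
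\end{lemma}

\begin{lemma}[Gaussian log-Sobolev inequality, \citealp{gross}]\label{aux:lsi}
If $q$ is the density of $\cN(\bmu,s\Ib)$ and $p$ is a smooth positive density, then $\KL(p\|q)\le\frac s2\,\EE_p\|\nabla\log(p/q)\|_2^2$.
\end{lemma}

\begin{lemma}\label{aux:mart}
Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $u>0$. With probability at least $1-e^{-u}$, we have $\sum_{i\le n}\EE[X_i\mid\mathcal F_{i-1}]\le2\sum_{i\le n}X_i+2u$ for all $n$.
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(\EE[X_i\mid\mathcal F_{i-1}]/2-X_i)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\end{document}
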